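\documentclass{article}

\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{corol}[defi]{Corollary}
\newtheorem{examp}[defi]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\NNZ}{\mathbb{N}_0}
\newcommand{\Uhit}{\mathcal{UHIT}}
\newcommand{\set}[1]{\{#1\}}
\DeclareMathOperator{\fc}{fc}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\FCH}{FCH}
\DeclareMathOperator{\FCM}{FCM}
\DeclareMathOperator{\nM}{nM}

\begin{document}

\title{Full clauses in unsatisfiable hitting clause-sets:\\
a short proof of the Smarandache bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_2(k)$ be the least $m$ with $2^k \mid m!$. Kullmann and Zhao proved that for every $k \ge 1$ some unsatisfiable hitting clause-set of deficiency $k$ has $S_2(k)$ full clauses. Their proof passes through two recursively defined sequences and a result from the theory of meta-Fibonacci sequences.

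We verify their construction by an induction of a few lines. Its arithmetic content is that the even factors of $(2a-1)!$ have product $2^{a-1}(a-1)!$.

The same step, read backwards, shows that no unsatisfiable hitting clause-set of deficiency $k$ has more than $S_2(k)$ full clauses, as Kullmann and Zhao conjectured. All proofs are self-contained.
\end{abstract}

\noindent\textbf{\textit{Keywords}} SAT, hitting clause-sets, deficiency, full clauses, Smarandache primitive numbers, partitions into powers of two

\section{Introduction}

How many clauses of an unsatisfiable conjunctive normal form can contain all the variables, if any two clauses conflict and the clauses outnumber the variables by $k$? The answer is governed by the powers of two in factorials, and we give a direct explanation of this.

Here are the notions involved. Variables are positive integers, literals are non-zero integers, and $-x$ is the negation of $x$. A \emph{clause} is a finite set of literals containing no pair $x,-x$, read as a disjunction. A \emph{clause-set} $F$ is a finite set of clauses, read as a conjunction. If $F$ has $c(F)$ clauses, in which $n(F)$ variables occur, its \emph{deficiency} is $\delta(F) := c(F)-n(F)$. A clause of $F$ is \emph{full} if it has length $n(F)$, and $\fc(F)$ counts the full clauses. Two clauses \emph{clash} if one contains the negation of a literal of the other, and $F$ is \emph{hitting} if any two distinct clauses of $F$ clash. The class of unsatisfiable hitting clause-sets is $\Uhit$. For instance, $\set{\set{1},\set{-1}} \in \Uhit$ has deficiency $1$ and two full clauses.

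For $k \ge 1$ let $\FCH(k)$ be the largest value of $\fc(F)$ among the $F \in \Uhit$ with $\delta(F)=k$. For $k \ge 0$, the \emph{Smarandache primitive number} $S_2(k)$ is the least integer $m \ge 0$ with $2^k \mid m!$ (\cite{Sm}). The main theorem of Kullmann and Zhao \cite[Theorem 5.5]{KZ} is that
\[
  S_2(k) \le \FCH(k) \quad \text{for all } k \ge 1,
\]
and \cite[Conjecture 8.1]{KZ} asserts equality.

\subsection{Background}

The members of $\Uhit$ are minimally unsatisfiable, and so have positive deficiency (\cite{AL}). Counting their full clauses is part of the classification of minimally unsatisfiable clause-sets by deficiency; see \cite[Section 1.1]{KZ} for a survey.

The clause-sets in \cite{KZ} are built by ``full expansions'', which split some full clauses on a new variable. This operation is simple, and the work lies in showing that it reaches $S_2(k)$. To this end \cite{KZ} defines a sequence $S_2'$ by a recursion which chooses the best expansion. An analysis of the ``index'' and the ``slack'' of this recursion leads to a nested recursion, and hence to $S_2' = 2a_2$ for Conolly's meta-Fibonacci sequence $a_2$ (\cite{Co}). Finally $2a_2 = S_2$ is deduced from the plateau lengths of $a_2$, which are quoted from Jackson and Ruskey \cite{JR}.

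There is a further connection to \cite{JR}. By a greedy construction of binary trees, Jackson and Ruskey express through Conolly's sequence the largest number of ones in a partition of $2^n$ into a given number of powers of two (\cite[Theorem 3.2, Corollaries 3.3, 3.5]{JR}). After translation into clause-sets, this result and the equality $2a_2=S_2$ of \cite{KZ} can be combined to give both $S_2 \le \FCH$ and the converse inequality, though we have not found this consequence recorded. That route also goes through the meta-Fibonacci sequence.

\subsection{The lower bound}

We keep the construction of \cite{KZ} and replace its analysis. Instead of finding the best expansion and then identifying the resulting sequence, we start from the target value $S_2(k) = 2a$. To reach it by one expansion we need $a$ full clauses at deficiency $k+1-a$. Now $2^k$ does not divide
\[
  (2a-1)! \;=\; 2^{a-1} \cdot (a-1)! \cdot \bigl(1 \cdot 3 \cdots (2a-1)\bigr),
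\]
so $k+1-a \ge 1$, and $2^{k+1-a}$ does not divide $(a-1)!$. This says $S_2(k+1-a) \ge a$, and so induction supplies the required clauses. This observation takes the place of Sections 3 and 4 of \cite{KZ}, and of the result quoted from \cite{JR}.

\subsection{Overview on results}

Theorem \ref{thm:lower} is the lower bound, for all $k \ge 1$; its complete proof consists of Section \ref{sec:prelim} and Subsection \ref{sec:exp}. The rest of the paper is not needed for it. Theorem \ref{thm:exact} proves $\FCH = S_2$. Corollaries \ref{cor:course} and \ref{cor:nested} recover the identities $S_2 = S_2' = 2a_2$ of \cite{KZ}, which are now by-products.

\section{Preliminaries}
\label{sec:prelim}

Let $\NN := \set{1,2,\dots}$ and $\NNZ := \NN \cup \set{0}$. For $m \in \NNZ$ let $e(m) := \ord_2(m!)$ be the exponent of $2$ in $m!$. Since $e$ is non-decreasing, the definition of $S_2$ says that
\begin{equation}\label{eq:def}
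  S_2(k) > m \iff k > e(m) \qquad (k,m \in \NNZ).
\end{equation}
The even factors of $(2q)!$, and of $(2q+1)!$, have product $2 \cdot 4 \cdots (2q) = 2^q \, q!$. Thus
\begin{equation}\label{eq:half}
  e(2q) = e(2q+1) = q + e(q) \qquad (q \in \NNZ),
\end{equation}
which is the familiar step behind Legendre's formula. In particular $S_2(k)$ is even, and for $k \in \NNZ$ we abbreviate
\[
  a(k) := \tfrac12 S_2(k), \qquad i(k) := k+1-a(k).
\]

\section{On the number of full clauses}

\subsection{Full expansions}
\label{sec:exp}

The following operation and its properties are from \cite[Definition 5.3, Lemma 5.4]{KZ}; we include the verification.

\begin{defi}
Let $F$ be a clause-set and $1 \le a \le \fc(F)$. A \textbf{full $a$-expansion} of $F$ arises by taking one variable $v$ not occurring in $F$, selecting $a$ full clauses, and replacing each selected clause $C$ by $C \cup \set{v}$ and $C \cup \set{-v}$.
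\end{defi}

\begin{lem}\label{lem:exp}
If $G$ is a full $a$-expansion of $F \in \Uhit$, then $G \in \Uhit$, $\delta(G) = \delta(F)+a-1$ and $\fc(G) = 2a$.
\end{lem}
\begin{proof}
The two clauses replacing $C$ are together equivalent to $C$, they clash with each other, and they inherit all clashes of $C$. So $G \in \Uhit$. We have gained $a$ clauses and one variable, and the full clauses of $G$ are exactly the $2a$ new ones.
\end{proof}

\begin{thm}[\cite{KZ}]\label{thm:lower}
Let $F_1 := \set{\set{1},\set{-1}}$, and for $k \ge 2$ let $F_k$ be any full $a(k)$-expansion of $F_{i(k)}$. This recursion is well-defined, and for all $k \in \NN$ we have $F_k \in \Uhit$, $\delta(F_k) = k$ and $\fc(F_k) = S_2(k)$. Hence $S_2(k) \le \FCH(k)$.
\end{thm}
\begin{proof}
We use induction on $k$, the case $k=1$ being clear. Let $k \ge 2$, $a := a(k)$ and $i := k+1-a$. As $2^k \nmid 2!$, we have $a \ge 2$, and so $i < k$. The minimality of $S_2(k) = 2a$ and \eqref{eq:half} give
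\[
  k > e(2a-1) = a-1+e(a-1), \qquad \text{that is,} \qquad i > e(a-1).
\]
Therefore $i \ge 1$, and $S_2(i) \ge a$ by \eqref{eq:def}. By induction $F_i \in \Uhit$ has deficiency $i$ and at least $a$ full clauses. So $F_k$ exists, and Lemma \ref{lem:exp} gives $F_k \in \Uhit$, $\delta(F_k) = i+a-1 = k$ and $\fc(F_k) = 2a = S_2(k)$.
\end{proof}

\begin{examp}
From $S_2(7)=8$, $S_2(4)=6$ and $S_2(2)=4$ we get $i(7)=4$, $i(4)=2$ and $i(2)=1$. So $F_7$ arises from $F_1$ by expanding first $2$, then $3$ and then $4$ full clauses. It has $4$ variables and $2+2+3+4 = 11$ clauses, of which $8$ are full.
\end{examp}

\subsection{The matching upper bound}

A member of $\Uhit$ need not be an expansion of another one. But if we retain only the lengths of the clauses, the expansion step can always be undone. The next lemma is a direct form of the bound on partitions in \cite[Corollaries 3.3, 3.5]{JR}. The parity observation in its proof also appears in \cite[Lemma 2.2]{KZ}, where it is credited to \cite{Ze}.

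\begin{lem}\label{lem:part}
Let $n,m \in \NNZ$. If $2^n$ is a sum of $c$ terms from $\set{1,2,4,8,\dots}$, more than $m$ of which equal $1$, then $c-n > e(m)$.
\end{lem}
\begin{proof}
We use induction on $n$. For $n=0$ we have $c=1$ and $m=0$, and the claim holds. For $n \ge 1$ the number of ones is even, say $2a > m$. Merge the ones in pairs, and then halve all terms. This writes $2^{n-1}$ as a sum of $c-a$ powers of two, more than $a-1$ of which equal $1$. By induction $(c-a)-(n-1) > e(a-1)$, and so by \eqref{eq:half}
\[
  c-n > a-1+e(a-1) = e(2a-1) \ge e(m). \qedhere
\]
\end{proof}

\begin{thm}\label{thm:exact}
$\FCH(k) = S_2(k)$ for all $k \in \NN$.
\end{thm}
\begin{proof}
Let $F \in \Uhit$ have deficiency $k$ and $n$ variables. Each of the $2^n$ assignments falsifies at least one clause, since $F$ is unsatisfiable, and at most one, since $F$ is hitting. Hence $2^n = \sum_{C \in F} 2^{n-|C|}$. This sum has $n+k$ terms, of which $\fc(F)$ equal $1$. If $\fc(F) > S_2(k)$, then Lemma \ref{lem:part} gives $k > e(S_2(k))$, contradicting the definition of $S_2(k)$. So $\FCH(k) \le S_2(k)$, and Theorem \ref{thm:lower} gives equality.
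\end{proof}

\section{Applications to recursions}

In \cite[Theorem 5.5]{KZ} the two parameters of the construction are written as $a_2(k)$ and $\mathrm{i}_{\mathrm{S}}(k) = k+1-\frac12 S_2'(k)$. For completeness we check that these equal $a(k)$ and $i(k)$, so that Theorem \ref{thm:lower} also yields the original wording. This reproves \cite[Theorems 3.16, 4.17]{KZ}. Note that $i(0)=i(1)=1$, while $1 \le i(k) < k$ for $k \ge 2$ by the proof of Theorem \ref{thm:lower}.

The sequence $S_2'$ starts with $S_2'(0)=0$ and $S_2'(1)=2$. For $k \ge 2$ it is given by $S_2'(k) = 2(k+1-j)$, where $j \in \set{1,\dots,k-1}$ is least with $S_2'(j) > k-j$.

\begin{corol}[\cite{KZ}]\label{cor:course}
$S_2'(k) = S_2(k)$ for all $k \in \NNZ$.
\end{corol}
\begin{proof}
For $1 \le j < k$ we have by \eqref{eq:def} and \eqref{eq:half}
\[
  S_2(j) > k-j \iff j > e(k-j) \iff k > e(2(k-j)) \iff a(k) > k-j.
\]
The least such $j$ is $i(k)$, and $2(k+1-i(k)) = S_2(k)$. So $S_2$ satisfies the recursion for $S_2'$, and it has the same initial values.
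\end{proof}

Conolly's sequence starts with $a_2(0)=0$ and $a_2(1)=1$, and for $k \ge 2$ it is given by $a_2(k) = a_2(k-a_2(k-1)) + a_2(k-1-a_2(k-2))$. As in the argument with trees for \cite[Theorem 2.1]{JR}, the two summands turn out to be the rounded halves of their sum.

\begin{corol}[\cite{KZ}]\label{cor:nested}
$a_2(k) = a(k)$ for all $k \in \NNZ$.
\end{corol}
\begin{proof}
Let $j,t \in \NNZ$ and $r := j-e(2t)$. By \eqref{eq:def}, $a(i(j)) > t$ means $i(j) > e(2t)$, that is, $a(j) \le r$. By \eqref{eq:def} and \eqref{eq:half} this holds iff $r \ge 0$ and $j \le r+e(r)$, that is, iff $r \ge 0$ and $e(2t) \le e(r)$. Since $e(2t-1) < e(2t)$ for $t \ge 1$, this is equivalent to $r \ge 2t$. Thus
\[
  a(i(j)) > t \iff j \ge 2t+e(2t) = e(4t).
\]
For $k \ge 2$, using $e(4t+2) = e(4t)+1$, we obtain
\begin{align*}
  a(i(k-1)) > t &\iff k > e(4t) \iff a(k) > 2t,\\
  a(i(k-2)) > t &\iff k > e(4t+2) \iff a(k) > 2t+1.
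\end{align*}
Hence $a(i(k-1)) = \lceil a(k)/2 \rceil$ and $a(i(k-2)) = \lfloor a(k)/2 \rfloor$. Adding these equations gives Conolly's recursion for $a$. Both arguments $i(k-1)$ and $i(k-2)$ lie in $\set{1,\dots,k-1}$, and the initial values agree, so $a = a_2$ by induction.
\end{proof}

\section{Conclusion and Outlook}

A full $a$-expansion turns $a$ full clauses into $2a$ and raises the deficiency by $a-1$. Passing from $(a-1)!$ to $(2a-1)!$ raises the exponent of $2$ by the same amount. Both halves of $\FCH = S_2$ come from this agreement.

The lower bound applies also to $\FCM(k)$, the maximal number of full clauses over all minimally unsatisfiable clause-sets of deficiency $k$. The upper bound needs the hitting condition, since $\FCM(7) = 9 > 8 = S_2(7)$ by \cite[Lemma 7.2]{KZ}. Our arguments do not determine $\FCM$, and they do not settle \cite[Conjecture 8.2]{KZ}, which among other things predicts $\FCM(k) \ge \nM(k)-1$, where $\nM(k)$ is the $k$-th positive integer not of the form $2^n-1$.

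\end{document}
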